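\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{dfn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assume}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\rank}{{\rm rank}}
\newcommand{\op}{{\rm op}}
\newcommand{\LS}{{\rm LS}}
\allowdisplaybreaks

\begin{document}

\title{\bf Gaussian reduced rank regression with incomplete response\\ and no negative transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reduced rank regression pools several responses to lower their total error. In doing so, it can make one response much worse than a separate least-squares fit. We show that this negative transfer can be eliminated, even when responses are missing. Assume independent Gaussian noise with known variance $\sigma^2$, and measure prediction error on the observed entries. For every design with $m$ predictors and every observation pattern of $p$ responses, we construct a quasi-Bayesian estimator with two properties. First, whatever the coefficient matrix, the risk of \emph{each} response is at most its least-squares risk. Second, the total risk satisfies an oracle inequality with remainder of order $\sigma^2r(m+p)$, for all ranks $r$ at once, with no logarithmic factor and no bound on the coefficients. This order is minimax among all estimators when each response has a design of full column rank. The guarantees extend to missing entries that least squares can estimate, up to a factor measuring extrapolation. In contrast, with complete data and $p/m\to\infty$, protecting all linear combinations of the responses rules out any first-order gain, even at rank zero. We do not know how to compute the general estimator in polynomial time, but we give an explicit alternative for comparable full-rank designs.
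\end{abstract}

\section{Introduction}

In reduced rank regression (RRR), $p$ responses depend on $m$ predictors through a coefficient matrix of small rank $r$ \cite{anderson,izenman}. With complete data and noise variance $\sigma^2$, this structure lowers the total prediction risk from $\sigma^2mp$ to the order $\sigma^2r(m+p)$, even if $r$ is unknown \cite{bsw,giraud}. In practice, different responses are often recorded on different individuals. Luo et al.\ \cite{luo} treated this situation by penalized likelihood. Mai and Alquier \cite{ma} proposed a quasi-Bayesian estimator that attains the low-rank rate, up to a logarithm, for bounded mean responses and any sampling distribution.

These guarantees concern a sum over responses. An investigator who cares about one response has a simple alternative, which is to regress it on the individuals for whom it was recorded. Pooling can leave this investigator much worse off. For example, take complete data with $m$ fixed and $p\to\infty$. Let the mean of the first response have squared norm $\sigma^2p/2$, and let all other means vanish. Consider the rule that keeps the singular components of the least-squares fit whose squared singular value exceeds $2\sigma^2(m+p)$. It returns zero with probability tending to one. Its loss on the first response is then $\sigma^2p/2$, whereas least squares has risk $\sigma^2m$. This phenomenon is called negative transfer.

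Two kinds of protection are known. Robust multi-task methods match the single-task \emph{rate} on each task, under conditions on the designs \cite{duan,tian}. An exact comparison is available for complete data with $m\geq p+2$: the Efron--Morris estimator \cite{em} improves on least squares for every linear combination of the responses \cite{ms,matsuda}. That estimator uses the common design of the responses. Moreover, its total risk at the zero matrix is $\sigma^2p(p+1)$, which exceeds the low-rank rate when $p^2\gg m$. We know of no earlier estimator that combines exact protection of each response with the optimal rate when responses are missing.

In this paper we construct one, for independent Gaussian noise with known variance and for prediction error on the observed entries. Its risk on each response never exceeds that of least squares, in finite samples and for every coefficient matrix. When the matrix has rank at most $r$, its total risk is at most a universal constant times $\sigma^2r(m+p)$. No condition is placed on the design, the missingness pattern or the size of the coefficients. In particular, a response may have fewer than $m$ observations.

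The construction has two ingredients. The first is a quasi-likelihood that is superharmonic in the data of each response separately. It combines Stein's risk identity \cite{stein}, George's idea of mixing superharmonic functions \cite{george}, and the tempering of Leung and Barron \cite{lb}. With any proper prior, it protects every response and retains the PAC-Bayes bound of \cite{dt}, up to $5\sigma^2$ per response.

The second ingredient is an improper prior that puts enough mass near every low-rank matrix, however large. Such a prior cannot simply be integrated against our quasi-likelihood, whose tails are heavy. We therefore split it according to the number of degrees of freedom spent on each response. A piece that spends many on one response is not used to shrink that response. The pieces are obtained by cutting the model with random hyperplanes. They are blockwise versions of Vitushkin's variations \cite{yc}, and their analysis uses the cell argument behind Warren's theorem \cite{warren}.

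Section \ref{sec:model} presents the model, the estimator and the prior. Section \ref{sec:theory} states the risk bounds and their limits. Section \ref{sec:comp} gives the explicit estimator for comparable designs. The proofs are in Appendix \ref{sec:proofs}.

\section{Reduced rank regression with incomplete response}
\label{sec:model}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_\op$ for the operator norm. The $j$-th column of $M$ is $M_j$, and $A^+$ is the pseudo-inverse of $A$. The Kullback--Leibler divergence is $\mathcal K$. For a vector $a$ of nonnegative integers, $|a|=\sum_ja_j$. Products involving $a_j$ run over the indices with $a_j\geq1$. The letter $C$ denotes a universal constant, which may change from line to line.

\subsection{Model}

As in \cite{ma}, we are given $X\in\R^{\ell\times m}$ and observe
$$Y_i=(XM^*)_{\mathcal I_i}+\mathcal E_i,\qquad i=1,\dots,n.$$
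Here $M^*\in\R^{m\times p}$ is unknown, and $\mathcal I_i$ is a pair made of an individual and a response. The following assumption holds throughout.

\begin{assume}\label{as}
The $\mathcal E_i$ are independent $\mathcal N(0,\sigma^2)$ variables, and $\sigma>0$ is known. The pairs $\mathcal I_i$ are fixed.
\end{assume}

Random pairs independent of the noise, drawn with or without replacement, are covered by conditioning on them.

Let $Y^{(j)}$ collect the observations of response $j$, and let $X_j$ collect the corresponding rows of $X$. Put $d_j=\rank(X_j)$ and
$$L_j(M)=\|X_j(M_j-M^*_j)\|^2,\qquad L(M)=\sum_{j=1}^pL_j(M).$$
Thus $L/n$ is the loss of \cite{ma} with the sampling distribution replaced by the empirical distribution of the pairs. The least-squares estimator $M^\LS_j=X_j^+Y^{(j)}$ satisfies $\E L_j(M^\LS)=\sigma^2d_j$.

\begin{dfn}
An estimator $\hat M$ is \emph{safe} if $\E L_j(\hat M)\leq\sigma^2d_j$ for every $j$ and every $M^*\in\R^{m\times p}$.
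\end{dfn}

Let the columns of $O_j$ be an orthonormal basis of the column space of $X_j$. Set $y_j=O_j^\top Y^{(j)}/\sigma$ and $\theta_j(M)=O_j^\top X_jM_j/\sigma$. We obtain the case $P=p$ of the \emph{block model}
\begin{equation}\label{block}
y_j=\theta^*_j+z_j\in\R^{d_j},\qquad j=1,\dots,P,\qquad\theta^*=\theta(M^*).
\end{equation}
In this model the $z_j$ are independent standard Gaussian vectors, $M\mapsto\theta(M)$ is linear, and $P\leq2p$. An estimator $\hat\theta$ defines $\hat M_j=\sigma X_j^+O_j\hat\theta_j$, and then $L_j(\hat M)=\sigma^2\|\hat\theta_j-\theta^*_j\|^2$.

A block with $d_j\leq2$ is always estimated by $y_j$, with risk at most $2$, and is left out of the constructions below. We may therefore assume that
$$k_j:=d_j-2\geq1.$$

\subsection{The quasi-Bayesian approach}

A prior is a measure $\nu$ on pairs $(t,J)$. The vector $t=(t_1,\dots,t_P)$ is a candidate for $\theta^*$. The set $J\subset\{1,\dots,P\}$ lists the blocks that this candidate is not allowed to shrink. Define
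$$f_j(u)=k_j\log\frac{1+\|u\|^2}{k_j},\qquad
H(t,J)=\sum_{j\notin J}f_j(y_j-t_j)+\sum_{j\in J}\bigl(\|y_j-t_j\|^2+k_j\bigr).$$
The quasi-posterior is $\hat\rho\propto e^{-H/4}\nu$, and the estimator is
\begin{equation}\label{est}
\hat\theta_j=y_j-k_j\,\E_{\hat\rho}\left[\frac{y_j-t_j}{1+\|y_j-t_j\|^2}\;\middle|\;j\notin J\right].
\end{equation}
It is an average of James--Stein corrections towards the candidates, with weights that use all responses. Its output need not have low rank.

\subsection{Prior specification}
\label{sec:prior}

Fix $1\leq r\leq\min(m,p)$ and put $D=D_r=r(m+p)$. For $w=(U,V)\in\R^{m\times r}\times\R^{p\times r}=\R^D$, let $\phi(w)=\theta(UV^\top)$. The map $\phi$ is quadratic, and its image $K_r$ is the set of means of rank at most $r$.

Let $a=(a_1,\dots,a_P)$ be nonnegative integers with $|a|\leq D$. Draw independent matrices $G_j\in\R^{a_j\times d_j}$ with independent standard Gaussian entries, and write $Gt=(G_jt_j)_j\in\R^{|a|}$. For $b\in\R^{|a|}$, the set $\{w:G\phi(w)=b\}$ is defined by quadratic equations in $D$ variables. By Milnor's theorem \cite{milnor}, it has at most $3^D$ connected components. Choose one point in each component, and let $T(G,b)\subset K_r$ be the set of their images under $\phi$. By Hardt's triviality theorem \cite[Theorem 9.3.2]{bcr}, the choice can be made semialgebraic in $(G,b)$, hence measurable.

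Define
$$\Lambda(G)=\sup_{u\in K_r-K_r}\ \sum_{j:\,u_j\neq0}\frac{\|G_ju_j\|^2}{\|u_j\|^2},\qquad
W(G)=\left(\frac{\Lambda(G)}{|a|}\right)^{|a|/2},$$
and let $\mu_{r,a}$ be the measure on $K_r$ given by
\begin{equation}\label{mu}
\mu_{r,a}(B)=\frac{\prod_ja_j^{-a_j/2}}{25^D\,\E[W(G)^2]}\;
\E\left[W(G)\int_{\R^{|a|}}\#\bigl(T(G,b)\cap B\bigr)\,db\right].
\end{equation}
We use the convention $0/0=0$. For $a=0$ we take $W=1$ and $T=\{0\}$, so that $\mu_{r,0}$ is an atom at the origin.

\begin{lemma}\label{lem:prior}
These measures have the following properties.
\begin{enumerate}
\item[(a)] For every $x$ and all radii $\tau_j>0$,
$$\mu_{r,a}\bigl\{t:\|t_j-x_j\|\leq\tau_j\text{ whenever }a_j\geq1\bigr\}\leq\prod_j\bigl(\tau_j/\sqrt{a_j}\bigr)^{a_j}.$$
\item[(b)] For every $x\in K_r$, there is an $a$ with $|a|\leq D_r$ such that
$$\int e^{-\|t-x\|^2/4}\,\mu_{r,a}(dt)\geq e^{-CD_r}.$$
\end{enumerate}
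\end{lemma}

By (a), $\mu_{r,a}$ grows in block $j$ no faster than an $a_j$-dimensional volume. By (b), the family covers $K_r$ uniformly, including its singular points and its points of very large norm.

Fix $\delta\in(0,1/3]$ and let $J(a)=\{j:a_j>\delta k_j/4\}$. Our prior is
\begin{equation}\label{nu}
\nu=\sum_{r=1}^{\min(m,p)}\ \sum_{|a|\leq D_r}16^{-D_r}\bigl(\sqrt\delta/8\bigr)^{|a|}\;\mu_{r,a}\otimes{\rm Dirac}_{J(a)}.
\end{equation}
Leaving the blocks of $J(a)$ unshrunk is affordable, because
\begin{equation}\label{budget}
\sum_{j\in J(a)}k_j\leq4|a|/\delta\leq4D_r/\delta.
\end{equation}

\section{Theoretical analysis}
\label{sec:theory}

\subsection{Main results}

We first show that every proper prior yields a safe estimator.

\begin{theorem}\label{th:pac}
Let Assumption \ref{as} hold, and let $\pi$ be a probability measure on $\R^{m\times p}$. Take for $\nu$ the law of $(\theta(M),\emptyset)$ with $M\sim\pi$. Then the estimator \eqref{est} is safe, and for every $M^*$,
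$$\E L(\hat M)\leq\inf_\rho\left\{\int L\,d\rho+4\sigma^2\mathcal K(\rho,\pi)\right\}+5\sigma^2p,$$
where $\rho$ ranges over the probability measures on $\R^{m\times p}$.
\end{theorem}

This applies to the spectral Student prior of \cite{dalalyan,ma}. The resulting bound contains a logarithm of the size of the coefficients. The prior \eqref{nu} removes this dependence and gives our main result.

\begin{theorem}\label{th:main}
Let Assumption \ref{as} hold, with any design $X$ and any pairs $\mathcal I_1,\dots,\mathcal I_n$. Fix $\delta\in(0,1/3]$, and let $\hat M$ be given by \eqref{est} and \eqref{nu}. For every $M^*\in\R^{m\times p}$,
$$\E L_j(\hat M)\leq\sigma^2d_j,\qquad j=1,\dots,p,$$
with strict inequality when $d_j\geq3$. Moreover,
$$\E L(\hat M)\leq\min_{1\leq r\leq\min(m,p)}\ \inf_{\rank(\bar M)\leq r}
\left\{(1+3\delta)L(\bar M)+\frac{C\sigma^2r(m+p)}{\delta}\right\}.$$
\end{theorem}

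\begin{remark}
This oracle inequality and that of \cite{ma} do not imply each other. The latter allows sub-exponential noise, holds with high probability, and controls the error under the sampling distribution. It requires bounded means, has a logarithmic factor, and makes no comparison for individual responses.
\end{remark}

We next consider entries that were not observed. For each response, let $\tilde X_j$ contain the covariates at which predictions are wanted, for instance those of the individuals for whom it is missing. Put $\tilde L_j(M)=\|\tilde X_j(M_j-M_j^*)\|^2$.

\begin{theorem}\label{th:imp}
Let Assumption \ref{as} hold. Assume that the rows of each $\tilde X_j$ lie in the row space of $X_j$, and put $q=\max_j\|\tilde X_jX_j^+\|_\op^2$. There is a safe estimator $\hat M$, depending on the $\tilde X_j$, such that for every $M^*$,
$$\E\tilde L_j(\hat M)\leq\E\tilde L_j(M^\LS),\qquad j=1,\dots,p,$$
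and
$$\sum_{j=1}^p\E\tilde L_j(\hat M)\leq Cq\min_{1\leq r\leq\min(m,p)}\ \inf_{\rank(\bar M)\leq r}\bigl\{L(\bar M)+\sigma^2r(m+p)\bigr\}.$$
\end{theorem}

\begin{remark}
Suppose that the pairs are drawn independently from a distribution $\Pi$. With $\tilde X_j={\rm diag}(\Pi_{1,j},\dots,\Pi_{\ell,j})^{1/2}X$, the sum $\sum_j\tilde L_j$ is the loss of \cite{ma}. On the event that $X_j^\top X_j\succeq(n/2)\tilde X_j^\top\tilde X_j$ for all $j$, we have $q\leq2/n$. The conditional risk at rank $r\geq1$ is then at most $C\sigma^2r(m+p)/n$. If $\Pi$ is uniform and the rows of $X$ have leverage at most $\mu m/\ell$, the matrix Chernoff inequality \cite{tropp} shows that this event has probability at least $1-mp\,e^{-n/(8\mu mp)}$.
\end{remark}

\subsection{Lower bounds}

\begin{theorem}\label{th:lower}
Let Assumption \ref{as} hold.
\begin{enumerate}
\item[(a)] If $d_j=m$ for all $j$, then every estimator, safe or not, satisfies
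$$\sup_{\rank(M^*)\leq r}\E L(\hat M)\geq\sigma^2r(m+p-r),\qquad1\leq r\leq\min(m,p).$$
\item[(b)] Suppose that every entry is observed once, that $\rank(X)=m$, and that $p>m$. If $\E\|X(\hat M-M^*)v\|^2\leq\sigma^2m$ for every unit vector $v\in\R^p$ and every $M^*$, then at $M^*=0$,
$$\E L(\hat M)\geq\sigma^2mp\bigl(1-(m/p)^{1/5}\bigr)^{7/2}.$$
\end{enumerate}
\end{theorem}

Part (a) is the familiar parameter count; see \cite{dg} for a closely related bound with complete data. Since $r(m+p-r)\geq r(m+p)/2$, safety costs at most a universal factor in minimax risk for all full-rank designs, however badly conditioned.

Part (b) shows that the definition of safety cannot be strengthened in the most obvious way. When $p/m\to\infty$, an estimator that protects every linear combination of the responses has asymptotically at least the total risk of least squares, even at rank zero.

\section{Computation for comparable designs}
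\label{sec:comp}

We have no efficient algorithm for integrating against \eqref{nu}. When the responses have similar designs, a spectral method suffices. Suppose that we are given a positive definite matrix $S$ and weights $v_j>0$ such that, for some $\kappa\geq1$,
\begin{equation}\label{comp}
v_jS\preceq X_j^\top X_j\preceq\kappa v_jS,\qquad j=1,\dots,p.
\end{equation}
Let $\Delta={\rm diag}(\sqrt{v_1},\dots,\sqrt{v_p})$ and $B=S^{1/2}M^\LS\Delta/\sigma$. For each $j$, proceed as follows.
\begin{enumerate}
\item Delete column $j$ of $B$. Let $U_j$ be the span of the left singular vectors whose singular value exceeds $4(\sqrt m+\sqrt p)$, and let $s_j=\dim U_j$.
\item Let $e_j$ be the residual of $X_jM_j^\LS$ after orthogonal projection on $X_jS^{-1/2}U_j$.
\item Define $\hat M_j$ by $X_j\hat M_j=X_jM_j^\LS-\sigma^2(m-s_j-2)_+\,e_j/\|e_j\|^2$, with $0/0=0$.
\end{enumerate}
This takes $p$ singular value decompositions, and neither $r$ nor $\kappa$ needs to be known. It also gives each response its own rate.

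\begin{theorem}\label{th:comp}
Under Assumption \ref{as} and \eqref{comp}, this estimator is safe. Let $r=\rank(M^*)$, and let $h_j$ be the $j$-th diagonal entry of the orthogonal projector on the row space of $M^*\Delta$, so that $\sum_jh_j=r$. Then
$$\E L_j(\hat M)\leq\sigma^2\min\bigl\{m,\ r+3+160\kappa(m+p)h_j\bigr\},\qquad j=1,\dots,p.$$
\end{theorem}

\section{Conclusion}

Under independent Gaussian noise with known variance, low rank can be exploited at the rate $\sigma^2r(m+p)$ on the observed entries while no response does worse than its own least-squares fit. This holds for every design and missingness pattern. We have not treated unknown variances, non-Gaussian noise, or noise correlated across responses. It also remains to determine which patterns beyond \eqref{comp} admit a safe estimator with this rate that runs in polynomial time.

\appendix
\section{Appendix: proofs}
\label{sec:proofs}

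Until the end of the proof of Theorem \ref{th:main}, we work in the block model \eqref{block}. We write $Z_s(y)=\int e^{-sH/4}\,d\nu$.

\subsection{Preliminary results}

The first lemma establishes safety and reduces the total risk to the posterior mean of $H$.

\begin{lemma}\label{lem:risk}
Assume that $\nu\{J=\emptyset\}>0$ and that $Z_{1/2}(y^0)<\infty$ for some $y^0$. Then \eqref{est} is well defined, and the following statements hold for every $\theta^*$.
\begin{enumerate}
\item[(a)] If $Q\succeq0$ and $2\Tr(Q)\geq(d_j+2)\|Q\|_\op$, then $\E\|Q^{1/2}(\hat\theta_j-\theta_j^*)\|^2\leq\Tr(Q)$. The inequality is strict for $Q=\mathbf I$.
\item[(b)] $\E\|\hat\theta-\theta^*\|^2\leq2P+\E\int H\,d\hat\rho$.
\item[(c)] For fixed $(t,J)$, $\E H(t,J)\leq\|t-\theta^*\|^2+3P+2\sum_{j\in J}k_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $H$ is bounded below. For $y$ in a bounded set, its value at $y$ is at least half its value at $y^0$, minus a constant independent of $(t,J)$. Hence $e^{-H/4}$ is dominated by a $\nu$-integrable function, locally uniformly in $y$. Thus
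$$\psi_j(y)=\int\mathbf 1_{\{j\notin J\}}e^{-H/4}\,d\nu$$
is finite and positive.

The integrand depends on $y_j$ through $\chi(u)=(1+\|u\|^2)^{-k_j/4}$, where $u=y_j-t_j$. We have
$$\frac{2\nabla\chi}{\chi}=-\frac{k_ju}{1+\|u\|^2},\qquad
\frac{4\nabla^2\chi}{\chi}=-\frac{2k_j\mathbf I}{1+\|u\|^2}+\frac{k_j(k_j+4)uu^\top}{(1+\|u\|^2)^2}.$$
Both are bounded, so we may differentiate under the integral. We get $\hat\theta_j=y_j+2\nabla_j\log\psi_j$, and the correction is bounded with bounded derivative in $y_j$. Gaussian integration by parts gives
\begin{align*}
\E\|Q^{1/2}(\hat\theta_j-\theta^*_j)\|^2
&=\Tr(Q)+4\,\E\frac{\Tr(Q\nabla_j^2\psi_j)}{\psi_j}\\
&\leq\Tr(Q)-k_j\bigl(2\Tr(Q)-(d_j+2)\|Q\|_\op\bigr)\,\E A_j,
\end{align*}
where $A_j=\E_{\hat\rho}[(1+\|y_j-t_j\|^2)^{-1}\mid j\notin J]>0$. This proves (a).

For $Q=\mathbf I$ the bound is $\E[d_j-k_j^2A_j]$. Since $1-1/x\leq\log x$,
$$d_j-k_j^2A_j\leq2+\min\bigl\{k_j,\ \E_{\hat\rho}[f_j(y_j-t_j)\mid j\notin J]\bigr\}.$$
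Bound the minimum by the average of its two terms with weights $\hat\rho(j\in J)$ and $\hat\rho(j\notin J)$. Summing over $j$ proves (b).

For (c), use $f_j(u)\leq1+\|u\|^2-k_j$ and $\E\|y_j-t_j\|^2=\|t_j-\theta_j^*\|^2+k_j+2$.
\end{proof}

The next lemma controls the expected weight of a distant candidate.

\begin{lemma}\label{lem:ann}
Let $z\sim\mathcal N(0,\mathbf I_d)$, $k=d-2\geq1$, $\delta\in(0,1/3]$ and $s=\delta k/4$. For every $h\in\R^d$,
\begin{align}
\E\left[e^{\delta(\|z\|^2-k)/4}\Bigl(\frac{1+\|z-h\|^2}{k}\Bigr)^{-s}\right]&\leq2\Bigl(1+\frac{\delta\|h\|^2}{16s}\Bigr)^{-s},\label{ann1}\\
\E\left[e^{\delta(\|z\|^2-k)/4}\,e^{-\delta(\|z-h\|^2+k)/4}\right]&\leq e^{-\delta\|h\|^2/16}.\label{ann2}
\end{align}
\end{lemma}

\begin{proof}
The left side of \eqref{ann2} equals $\exp(-\delta k/2-\delta\|h\|^2/4+\delta^2\|h\|^2/8)$, which gives that bound.

For \eqref{ann1}, put $v=(1-\delta/2)^{-1}\leq6/5$ and $\lambda=\|h\|^2/v$. Drop the $1$ in the numerator, and absorb $e^{\delta\|z\|^2/4}$ in the Gaussian density. The left side is then at most $e^{-s}v^{d/2-s}k^s\,\E\|z-h/\sqrt v\|^{-2s}$. The identity $x^{-s}=\Gamma(s)^{-1}\int_0^\infty u^{s-1}e^{-ux}du$ and the substitution $\beta=2u/(1+2u)$ give
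$$\E\|z-h/\sqrt v\|^{-2s}=2^{-s}\frac{\Gamma(d/2-s)}{\Gamma(d/2)}\,\E e^{-\lambda\beta/2},\qquad\beta\sim{\rm Beta}(s,d/2-s).$$
Let $\xi\sim{\rm Gamma}(d/2)$ be independent of $\beta$. Then $\beta\xi\sim{\rm Gamma}(s)$, and Jensen's inequality in $\xi$ gives
$$\E e^{-\lambda\beta/2}\leq\E e^{-\lambda\beta\xi/d}=(1+\lambda/d)^{-s}.$$
Also $vd\leq4k=16s/\delta$, so $\lambda/d\geq\delta\|h\|^2/(16s)$.

It remains to bound the constant. The function $g(x)=\Gamma(x+1)e^xx^{-x}$ is increasing on $(0,\infty)$, and $k/2-s=k/(2v)$. Therefore
$$e^{-s}v^{d/2-s}(k/2)^s\frac{\Gamma(d/2-s)}{\Gamma(d/2)}=v\,\frac{g(k/2-s)}{g(k/2)}\leq2.\qedhere$$
\end{proof}

The last lemma is a standard consequence of Vapnik--Chervonenkis (VC) theory. Its point is that the bound does not involve the ambient dimension.

\begin{lemma}\label{lem:width}
Let $F:\R^k\to\R^N$ be a polynomial map of degree at most $3$ with $F(0)=0$, and let $g\sim\mathcal N(0,\mathbf I_N)$. Then
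$$\E\sup\{\langle g,x\rangle:x\in F(\R^k),\ \|x\|\leq1\}\leq C\sqrt k.$$
\end{lemma}

\begin{proof}
Any $l\geq k$ cubic polynomials in $k$ variables realize at most $(24el/k)^k$ sign vectors \cite{warren,gj}. Hence the sets $\{g:\langle g,F(w)\rangle>0\}$ form a class of VC dimension $V\leq Ck$. By \cite{haussler}, an $\varepsilon$-separated subclass has at most $e(V+1)(2e/\varepsilon)^V$ elements, distance being the probability of the symmetric difference. Under the Gaussian measure, this distance is the angle between the normals divided by $\pi$. The unit vectors $F(w)/\|F(w)\|$ therefore have Euclidean covering numbers at most $(C/\varepsilon)^{Ck}$. Dudley's entropy integral \cite{blm} concludes.
\end{proof}

\subsection{Proof of Lemma \ref{lem:prior}}

Since $P\leq2D$, the number of vectors $a$ with $|a|\leq D$ is
\begin{equation}\label{count}
\binom{P+D}{D}\leq8^D.
\end{equation}

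\paragraph{Moments of $W$.}
Let $a\neq0$. By duality, $\sqrt{\Lambda(G)}$ is the supremum of $\langle G,x\rangle$ over the arrays $x=(\xi_ju_j^\top/\|u_j\|)_j$. Here $u\in K_r-K_r$, $\xi\in\R^{|a|}$, $\|\xi\|\leq1$, and the blocks with $u_j=0$ are set to zero. These arrays have norm at most one. After rescaling each $\xi_j$, they belong to the image of the cubic map
$$(\xi,w,w')\mapsto\bigl(\xi_j(\phi_j(w)-\phi_j(w'))^\top\bigr)_j,$$
which has at most $3D$ variables. Lemma \ref{lem:width} gives $\E\sqrt\Lambda\leq C\sqrt D$. The function $\sqrt\Lambda$ is $1$-Lipschitz, so Gaussian concentration bounds its $L^{2|a|}$ norm by $C\sqrt D$. Consequently,
\begin{equation}\label{Wmom}
\E[W^2]\leq(CD/|a|)^{|a|}\leq e^{CD}.
\end{equation}

\paragraph{Proof of (a).}
The case $a=0$ is immediate. Otherwise, we may assume that the set in (a) contains some $t^0\in K_r$. If it also contains a point $t\in T(G,b)$, then $b-Gt^0=G(t-t^0)$, and so
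$$\sum_{j:\,a_j\geq1}\frac{\|b_j-G_jt^0_j\|^2}{(2\tau_j)^2}\leq\Lambda(G).$$
The unit ball of $\R^k$ has volume at most $(2\pi e/k)^{k/2}$. Thus $b$ lies in an ellipsoid of volume at most $(8\pi e)^{|a|/2}W(G)\prod_j\tau_j^{a_j}$. Each $b$ contributes at most $3^D$ points. Since $3\sqrt{8\pi e}<25$, substitution in \eqref{mu} proves (a).

\paragraph{Proof of (b).}
Fix $x\in K_r$. For each block $j$, independently, take a Poisson process of hyperplanes $\{t:\langle g,t_j\rangle=b\}$ with intensity
$$|b-\langle g,x_j\rangle|\;db\;\mathcal N(0,\mathbf I_{d_j})(dg).$$
Almost surely, finitely many hyperplanes meet each bounded set, and none contains $x$. Also, almost surely no $D+1$ of them share a point of $K_r$. Indeed, for fixed normals, the offsets for which this happens form a polynomial image of $\R^D$ in $\R^{D+1}$, which is a null set.

Let $\mathcal C$ be the closed set of points that no hyperplane strictly separates from $x$. The expected number of hyperplanes separating $t$ from $x$ is $\sum_j\E\langle g,t_j-x_j\rangle^2/2$. Hence
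\begin{equation}\label{void}
\mathbb P(t\in\mathcal C)=e^{-\|t-x\|^2/2}.
\end{equation}

We claim that $\mathcal C$ contains one of the points selected in Section \ref{sec:prior}. Among the $w$ with $\phi(w)\in\mathcal C$, choose one whose image lies on as many hyperplanes as possible. Let $I$ be this set of hyperplanes, so that $\#I\leq D$. Let $\mathcal V$ be the connected component, containing $w$, of the set of parameters whose image lies on all hyperplanes of $I$.

The set $\mathcal V\cap\phi^{-1}(\mathcal C)$ is nonempty and closed in $\mathcal V$. By maximality, the images of its points lie on no hyperplane outside $I$. By local finiteness, it is therefore also open in $\mathcal V$. Thus $\phi(\mathcal V)\subset\mathcal C$. Let $a_j$ count the hyperplanes of $I$ in block $j$. Each of the $\prod_ja_j!$ orderings of $I$ within blocks gives a pair $(G,b)$ such that $T(G,b)\cap\mathcal C\neq\emptyset$. This proves the claim.

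We now take expectations with the multivariate Mecke formula \cite[Theorem 4.4]{lp}. It states that the expectation of a sum over ordered tuples of distinct Poisson points is the integral, against the product intensity, of the expected summand with the tuple added to the process. Adding hyperplanes through $t$ does not change whether $t\in\mathcal C$. Writing $g_{j,i}$ for the rows of $G_j$ and using \eqref{void}, we obtain
\begin{equation}\label{mecke}
1\leq\sum_{|a|\leq D}\frac1{\prod_ja_j!}\,\E\int\sum_{t\in T(G,b)}e^{-\|t-x\|^2/2}\prod_j\prod_{i=1}^{a_j}|\langle g_{j,i},t_j-x_j\rangle|\;db.
\end{equation}

Put $u=t-x\in K_r-K_r$. By the inequality of arithmetic and geometric means, the double product is at most $W(G)\prod_j\|u_j\|^{a_j}$. Moreover,
$$\frac{\|u_j\|^{a_j}e^{-\|u_j\|^2/4}}{a_j!}\leq\frac{(2a_j/e)^{a_j/2}}{(a_j/e)^{a_j}}=(2e)^{a_j/2}a_j^{-a_j/2}.$$
Inserting these bounds in \eqref{mecke}, and using \eqref{mu} and \eqref{Wmom}, we get
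$$1\leq e^{CD}\sum_{|a|\leq D}\int e^{-\|t-x\|^2/4}\,\mu_{r,a}(dt).$$
Together with \eqref{count}, this proves (b). \qed

\subsection{Proof of Theorem \ref{th:pac}}

The measure $\nu$ is finite and $H$ is bounded below, so Lemma \ref{lem:risk} applies. Its part (a) gives safety. For any $\rho$, the Gibbs variational formula gives
$$\int H\,d\hat\rho\leq-4\log Z_1\leq\int H(\theta(M),\emptyset)\,\rho(dM)+4\mathcal K(\rho,\pi).$$
Take expectations and use parts (b) and (c). Each retained block contributes an additive term $5$, and each omitted block at most $2$. Multiplying by $\sigma^2$ concludes. \qed

\subsection{Proof of Theorem \ref{th:main}}

\paragraph{An integral bound.}
We first show that for every $x$ and every $\eta\in(0,1]$,
\begin{equation}\label{cake}
\int\prod_j\Bigl(1+\frac{\eta\|t_j-x_j\|^2}{16a_j}\Bigr)^{-a_j}\mu_{r,a}(dt)\leq(8/\sqrt\eta)^{|a|}.
\end{equation}
Put $c_j=4\sqrt{a_j/\eta}$, and take independent random radii with $\mathbb P(\tau_j\geq u)=\min\{1,(c_j/u)^{2a_j}\}$. The integrand is at most $\prod_j\mathbb P(\tau_j\geq\|t_j-x_j\|)$. By Fubini's theorem and Lemma \ref{lem:prior}(a), the integral is at most
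$$\prod_j\E(\tau_j/\sqrt{a_j})^{a_j}=\prod_j2(4/\sqrt\eta)^{a_j}.$$
This gives \eqref{cake}.

\paragraph{Upper bound on $Z_\delta$.}
Let $R=\sum_j(\|z_j\|^2-k_j)$, so that $\E R\geq0$. For fixed $(t,J(a))$, the expectation of $e^{\delta(R-H)/4}$ factorizes over blocks. Lemma \ref{lem:ann} bounds each factor, with $h=t_j-\theta_j^*$.

For $u\geq0$, the function $s\mapsto(1+u/s)^{-s}$ decreases to $e^{-u}$. Also $a_j\leq\delta k_j/4$ for $j\notin J(a)$. Hence every factor with $a_j\geq1$ is at most
$$2\bigl(1+\delta\|t_j-\theta_j^*\|^2/(16a_j)\bigr)^{-a_j},$$
and every other factor is at most $2$. By \eqref{nu}, \eqref{cake} and \eqref{count},
$$\E\bigl[e^{\delta R/4}Z_\delta\bigr]\leq2^P\sum_{r\geq1}2^{-D_r}\leq2^P.$$
Jensen's inequality then yields
\begin{equation}\label{Zup}
\E\log Z_\delta\leq P.
\end{equation}

In particular, $Z_\delta$ is finite almost everywhere. So is $Z_{1/2}$, because $H$ is bounded below. The terms with $a=0$ give $\nu\{J=\emptyset\}>0$. Lemma \ref{lem:risk} therefore applies, and its part (a) proves the first assertion of the theorem.

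\paragraph{Lower bound on $Z_1$.}
Fix $r$ and $x\in K_r$, and write $D=D_r$. Take the vector $a$ given by Lemma \ref{lem:prior}(b), and let $\zeta\geq e^{-CD}$ be the integral appearing there. Define the probability measure
$$\rho(dt)=\zeta^{-1}e^{-\|t-x\|^2/4}\mu_{r,a}(dt).$$
By \eqref{cake} with $\eta=1$, we have $\int e^{-\|t-x\|^2/8}\mu_{r,a}(dt)\leq8^D$. Jensen's inequality gives
$$\int\|t-x\|^2\rho(dt)\leq8\log(8^D/\zeta)\leq CD.$$
Therefore
$$\int\|t-\theta^*\|^2\rho(dt)\leq(1+\delta)\|x-\theta^*\|^2+CD/\delta.$$

Next, $\nu\geq(\sqrt\delta/128)^D\zeta\;\rho\otimes{\rm Dirac}_{J(a)}$. Jensen's inequality, Lemma \ref{lem:risk}(c) and \eqref{budget} now give
\begin{align}
-4\,\E\log Z_1&\leq\int\E H(t,J(a))\,\rho(dt)+4D\log(128/\sqrt\delta)-4\log\zeta\notag\\
&\leq(1+\delta)\|x-\theta^*\|^2+CD/\delta.\label{Zlow}
\end{align}

\paragraph{End of the proof.}
A last application of Jensen's inequality gives
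$$\frac{1-\delta}4\int H\,d\hat\rho\leq\log\int e^{(1-\delta)H/4}\,d\hat\rho=\log Z_\delta-\log Z_1.$$
Combine this with \eqref{Zup}, \eqref{Zlow} and Lemma \ref{lem:risk}(b). Since $P\leq2D$ and $(1+\delta)/(1-\delta)\leq1+3\delta$,
\begin{equation}\label{blockbound}
\E\|\hat\theta-\theta^*\|^2\leq(1+3\delta)\|x-\theta^*\|^2+CD_r/\delta.
\end{equation}
The omitted blocks add at most $4p$, which is absorbed in the last term. Take $x=\theta(\bar M)$ and multiply by $\sigma^2$. \qed

\subsection{Proof of Theorem \ref{th:imp}}

The condition on the rows gives $\tilde X_j=\tilde X_jX_j^+X_j$. Hence
$$\tilde L_j(\hat M)=\sigma^2\|Q_j^{1/2}(\hat\theta_j-\theta_j^*)\|^2,\qquad Q_j=(\tilde X_jX_j^+O_j)^\top(\tilde X_jX_j^+O_j).$$
We have $\|Q_j\|_\op\leq q$ and $\E\tilde L_j(M^\LS)=\sigma^2\Tr(Q_j)$. For $l\geq0$, let $E_{j,l}$ be spanned by the eigenvectors of $Q_j$ with eigenvalue in $((5/6)^{l+1}q,(5/6)^lq]$.

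For each $l$, split every response into two blocks, $E_{j,l}$ and its orthogonal complement. This is a block model with at most $2p$ blocks. Apply \eqref{est} and \eqref{nu} to it with $\delta=1/3$, and keep only the outputs on the spaces $E_{j,l}$. On the kernel of $Q_j$, keep the observation. Together these components define $\hat\theta_j$.

Let $Q$ be the restriction of $Q_j$ to $E_{j,l}$, and let $d$ be the dimension of that space. If $d\leq2$, the output there is the observation. If $d\geq3$, then
$$2\Tr(Q)\geq(5d/3)\|Q\|_\op\geq(d+2)\|Q\|_\op,$$
so Lemma \ref{lem:risk}(a) applies both to $Q$ and to the identity. Summing over $l$ proves safety and the comparison for $\tilde L_j$.

By \eqref{blockbound}, level $l$ contributes at most $(5/6)^lq\{2L(\bar M)+C\sigma^2r(m+p)\}$ to $\sum_j\E\tilde L_j(\hat M)$. Summing the geometric series concludes. \qed

\subsection{Proof of Theorem \ref{th:lower}}

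\paragraph{Part (a).}
Let $\mathcal L$ be the space of matrices whose lower right $(m-r)\times(p-r)$ block vanishes. Its dimension is $N=r(m+p-r)$. The map $\theta$ is injective, so $\theta(\mathcal L)$ also has dimension $N$. Let $\mathcal B$ be its centered ball of radius $R$. For $A\in\mathcal L$ and large $t$, the matrix
$$M_t(A)=\begin{pmatrix}t\mathbf I_r+A_{11}&A_{12}\\A_{21}&A_{21}(t\mathbf I_r+A_{11})^{-1}A_{12}\end{pmatrix}$$
has rank $r$. As $t\to\infty$, $M_t(A)-M_t(0)\to A$ uniformly over $\theta(A)\in\mathcal B$.

Given an estimator $\hat\theta$, put $x_t=\theta(M_t(0))$ and project $\hat\theta(y+x_t)-x_t$ on $\mathcal B$. The new estimator has bounded loss on $\mathcal B$. The Gaussian laws with means $\theta(A)$ and $\theta(M_t(A))-x_t$ approach each other in total variation, uniformly in $A$. Hence the maximal risk of the new estimator on $\mathcal B$ is at most the maximal risk of $\hat\theta$ at rank $r$, plus $o(1)$. Finally, the minimax risk for a standard Gaussian mean in an $N$-dimensional ball tends to $N$ as $R\to\infty$.

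\paragraph{Part (b).}
Choose the same basis $O_j$ for all responses. The data reduce to an $m\times p$ matrix with mean $\Theta$ and independent standard Gaussian noise. Put $\gamma=(m/p)^{1/5}$, $\eta=\sqrt\gamma$ and $s^2=\eta\sqrt{mp}$, so that $\sqrt m/s=\gamma$.

Draw $\Theta=suv^\top$, where $u$ and $v$ are independent uniform sign vectors normalized to unit length. The hypothesis gives $\E\|\hat\Theta v-su\|\leq\sqrt m$, so
$$\E\langle\hat\Theta,\Theta\rangle\geq s^2(1-\gamma).$$
Let $\Theta'$ be an independent copy of $\Theta$, and let $\E_0$ denote expectation at mean zero. A change of measure and the Cauchy--Schwarz inequality give
$$\bigl(\E\langle\hat\Theta,\Theta\rangle\bigr)^2\leq\E_0\|\hat\Theta\|^2\cdot\E\bigl[\langle\Theta,\Theta'\rangle e^{\langle\Theta,\Theta'\rangle}\bigr].$$

Now $\langle\Theta,\Theta'\rangle=\eta\xi\xi'$, where $\xi$ and $\xi'$ are independent standardized sums of signs. Their odd moments vanish, and their even moments are at most those of independent standard Gaussians $g,g'$. Expanding the exponential, the last expectation is at most
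$$\E[\eta gg'e^{\eta gg'}]=\eta\frac d{d\eta}(1-\eta^2)^{-1/2}=\eta^2(1-\gamma)^{-3/2}.$$
Since $s^4=\eta^2mp$, we conclude that $\E_0\|\hat\Theta\|^2\geq mp(1-\gamma)^{7/2}$. \qed

\subsection{Proof of Theorem \ref{th:comp}}

Write $B=\Theta+N$ with $\Theta=S^{1/2}M^*\Delta/\sigma$. By \eqref{comp}, the columns of $N$ are independent centered Gaussian vectors with covariance at most $\mathbf I$. A subscript $-j$ will indicate that column $j$ is deleted.

The space $U_j$ is independent of $Y^{(j)}$. In dimension $d\geq3$, the James--Stein estimator \cite{js} of a mean with squared norm $\lambda$ has risk at most $d-(d-2)^2/(d-2+\lambda)\leq\min(d,2+\lambda)$. Apply this with $d=m-s_j$ and use \eqref{comp}:
\begin{equation}\label{jsb}
\sigma^{-2}\E[L_j(\hat M)\mid U_j]\leq\min\bigl\{m,\ s_j+2+\kappa\,{\rm dist}^2(\Theta_j,U_j)\bigr\}.
\end{equation}
This also holds when $m-s_j\leq2$, since the estimator is then least squares. Safety follows, and so does the theorem when $h_j>1/2$.

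Suppose that $h_j\leq1/2$, and put $\tau=2(\sqrt m+\sqrt p)$. Adding independent centered noise turns $N$ into a standard Gaussian matrix, so $\E\|N\|_\op\leq\tau/2$. By Gaussian concentration, the event $\|N_{-j}\|_\op>\tau$ has probability at most $e^{-m/2}$. It contributes at most $me^{-m/2}\leq1$ to the expectation of the right side of \eqref{jsb}.

Off this event, $s_j\leq r$, and $\|\Theta_{-j}^\top w\|\leq3\tau$ for every unit vector $w\perp U_j$. By the Cauchy--Schwarz inequality and the Sherman--Morrison formula,
$$\langle w,\Theta_j\rangle^2\leq10\tau^2\,\Theta_j^\top(\Theta_{-j}\Theta_{-j}^\top+\tau^2\mathbf I)^{-1}\Theta_j=10\tau^2\frac{\tilde h_j}{1-\tilde h_j},$$
where $\tilde h_j=\Theta_j^\top(\Theta\Theta^\top+\tau^2\mathbf I)^{-1}\Theta_j\leq h_j$ is the usual ridge leverage score. Thus
$${\rm dist}^2(\Theta_j,U_j)\leq20\tau^2h_j\leq160(m+p)h_j.$$
Substitution in \eqref{jsb} concludes. \qed

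\end{document}
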